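\documentclass[11pt]{article}

\usepackage{amsthm,mathtools,amssymb,booktabs}
\usepackage[margin=1in]{geometry}
\usepackage[labelfont=bf]{caption}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage{xcolor}
\usepackage[colorlinks=true,linkcolor=purple,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}

\SetAlgorithmName{Mechanism}{mechanism}{List of Mechanisms}
\LinesNumbered

\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\pr}{\mathbb{P}}
\DeclareMathOperator{\TV}{TV}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cS}{\mathcal{S}}

\title{Dominant Strategies and Optimal Preference Elicitation\\ in Efficient Auctions}
\author{Claude}
\date{Autonomous unpublished manuscript}

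\begin{document}

\maketitle

\begin{abstract}
We study how many bits an auctioneer must elicit when truthful play has to be a dominant strategy and the allocation has to be efficient with probability one. There are $n$ bidders with $k$-bit values, and we count the expected number of bits they send on the worst profile. Anagnostides, Fotakis and Patsilinakos showed that, with ex-post incentives, $1+\epsilon$ bits per bidder suffice in several simple auctions as $n\to\infty$.

We show that in dominant strategies this saving is available for one item only. For $m\ge2$ items and additive valuations, $(m-1)(k-\cO(\log(nmk)))$ bits per bidder are necessary, and $(m-1)k+1+\cO(k\log n/n)$ are sufficient. The lower bound allows arbitrary payments and tie-breaking, private channels, hidden coins, and dominance in expectation. If dominance holds for every realization of the coins and ties are broken by a priority order, it improves to $(m-1)k-\cO(m)$. For general monotone valuations over $m\ge4$ items, all bidders but one must send $(2^m-\cO(2^{m/2}))(k-\cO(m+\log(nk)))$ bits. For large $m$ and $k\gg m+\log n$ this is nearly the whole valuation, although $1+o(1)$ bits per bidder suffice ex post when $n$ is large in terms of $m$ and $k$. Finally, the VCG outcome for $\gamma n$ identical units and unit-demand bidders takes $(\gamma+o(1))k$ bits per bidder in dominant strategies, as $n,k\to\infty$. Our main tool is a lemma stating that a bidder whose allocation can still be decided by an opponent has almost no influence on the questions which that opponent is asked.
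\end{abstract}

\clearpage
\tableofcontents
\clearpage

\section{Introduction}

A principal reason for running a dynamic auction is that bidders need not disclose their preferences. The auctioneer learns from a few participants roughly where the prices lie, and everyone else only has to say whether she is interested at those prices. Anagnostides, Fotakis and Patsilinakos~\cite{AFP22} took this idea to its limit. Without any prior on the valuations, they obtained the Vickrey--Clarke--Groves (VCG) outcome from $1+\epsilon$ bits per bidder, as the number of bidders grows. They did so for a single item, for a constant number of items with additive valuations, and for many identical units with unit demand. They concluded that incentives add nothing to the communication in these environments.

The incentive guarantees in these results are not all the same. The single-item auction can be run in \emph{dominant strategies}, whereas the other two are shown to be \emph{ex-post incentive compatible}: truthful play is optimal as long as each opponent acts according to some fixed valuation. The latter guarantee says nothing about an opponent who, for example, bids up one item in retaliation when the price of another has risen. Vickrey's sealed-bid format~\cite{Vic61} is immune to such behavior, but it asks everybody for everything. How much of the saving can be kept together with this immunity?

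We answer this question for each of the three environments, and for general combinatorial auctions. With additive valuations there is an obvious compromise: collect sealed bids for all items but one, and sell the last item dynamically. Our main result is that no efficient dominant-strategy mechanism does substantially better.

\subsection{Our Contributions}

Throughout, values have $k$ bits, and \emph{efficient} means that welfare is maximized with probability one. As in~\cite{AFP22}, the auctioneer's messages are free, and we count the bidders' bits in expectation over her coins on the worst profile. Table~\ref{table:results} summarizes the results.

\begin{table}[!ht]
\centering
\begin{tabular}{lcc}
\toprule
Environment & Ex-post (upper bound) & Dominant strategies\\
\midrule
Single item & $1$ \cite{AFP22} & $1$ \cite{AFP22}\\
$\lfloor\gamma n\rfloor$ identical units, VCG payments & $1$ \cite{AFP22} & $\gamma k$\\
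$m\ge2$ items, additive valuations & $1$ \cite{AFP22} & $(m-1)k$\\
$m\ge4$ items, general valuations & $1$ & $(2^m-\cO(2^{m/2}))k$\\
\bottomrule
\end{tabular}
\caption{Bits per bidder in efficient mechanisms, up to a factor $1+o(1)$. Here $m$ and $\gamma\in(0,1)$ are fixed, $n\to\infty$, and $\log n\ll k\le\sqrt n$. Sealed bids take $k$, $k$, $mk$ and $(2^m-1)k$ bits, respectively.}
\label{table:results}
\end{table}

\paragraph{Additive Valuations.} Theorem~\ref{theorem:additive} gives a distribution of profiles on which any efficient dominant-strategy mechanism elicits $(m-1)(k-\cO(\log(nmk)))$ expected bits from \emph{every} bidder. The auctioneer may speak to each bidder privately, hide her coins, break ties as she likes, and charge any payments. Dominance is required only in expectation. Corollary~\ref{corollary:additive-upper} matches the leading term when $n\to\infty$ and $k\gg\log(nm)$.

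The main regime of~\cite{AFP22} has $k$ constant, and there the logarithmic loss is too large. Theorem~\ref{theorem:constant} gives $(m-1)k-\cO(m)$ bits per bidder for all $n$ and $k$, provided that dominance holds for every realization of the coins and ties are broken by a priority order.

\paragraph{General Valuations.} With ex-post incentives, $n+\cO(m4^mk\log n)$ bits suffice for any combinatorial auction (Proposition~\ref{proposition:expost}). In dominant strategies, for $m\ge4$, each of $n-1$ bidders must send $(2^m-\cO(2^{m/2}))(k-\cO(m+\log(nk)))$ bits (Theorem~\ref{theorem:general}). Thus, when $n,m\to\infty$ and $k\gg m+\log n$, the sealed-bid auction is optimal among efficient dominant-strategy mechanisms up to a factor $1+o(1)$.

\paragraph{Identical Units.} For $m<n$ units and unit demand, reaching the VCG outcome in dominant strategies takes between $(m+1)(k-4)$ and $(m+1)k+3n\lceil\sqrt k\rceil$ bits in total (Theorems~\ref{theorem:units-lower} and~\ref{theorem:units-upper}). Hence the two notions of incentive compatibility differ by an unbounded factor even in a single-parameter domain.

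\medskip
The guarantee of probability one matters. For fixed $m$ and $k$, with additive or general valuations, $1+o(1)$ bits per bidder suffice in dominant strategies if the mechanism may fail with probability $\cO(1/\sqrt n)$ (Appendix~\ref{appendix:error}). Our lower bounds concern the combination of dominance with a guarantee that never fails.

\subsection{Overview of Techniques}

In our hard profiles all valuations are close to a random vector $p$. A bidder $j$ could finish quickly if the auctioneer told her $p$, and the auctioneer can learn $p$ from any other bidder. We have to show that she cannot pass it on.

\paragraph{Contested Bidders.} Suppose that $j$ can still decide, through her remaining answers, whether bidder $i$ receives a certain item. Then $j$ can make this decision depend on the questions she has been asked. If those questions reflect $i$'s answers, then $i$ faces a non-monotone allocation rule and profits from lying. Contingent strategies of this kind underlie the earlier separations in~\cite{RSTWZ21,DRV22}. With hidden coins and discrete values a small influence cannot be excluded, and we bound it using the convexity of $i$'s indirect utility (cf.~\cite{Roc87}). The bound, in Lemma~\ref{lemma:contested}, does not depend on how far $i$ moves her value.

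\paragraph{Erasing the Profile.} The lemma applies only to a bidder who leads on some item. With a single item the losers are therefore free to set the price. With two items, however, the leader on one item can make herself the leader on the other, and then withdraw from the first. This exposes a new leader, who does the same. In this way we erase all coordinates of $p$ but one from the profile, without $j$ noticing. Bidder $j$ must then transmit the other $m-1$ coordinates herself. When $k$ is constant, the bidders have no room to keep overtaking each other, and the erasure follows the solution of a Tower of Hanoi puzzle.

\subsection{Related Work}

Nisan and Segal~\cite{NS06} showed that efficient allocation requires communication exponential in the number of items, even for two bidders and without incentives. By Proposition~\ref{proposition:expost}, this cost need not be paid by every bidder; Theorem~\ref{theorem:general} shows that under dominance it must. Blumrosen, Nisan and Segal~\cite{BNS07} studied single-item auctions with a few bits per bidder and a known prior, and found that dominant strategies come at no extra cost there. The communication overhead of incentives in general was investigated by Fadel and Segal~\cite{FS09}.

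The closest work separates ex-post from dominant-strategy implementation. Rubinstein, Saxena, Thomas, Weinberg and Zhao~\cite{RSTWZ21} gave an exponential separation for a specially constructed two-player problem, allowing imperfect information. Dobzinski, Ron and Vondr\'ak~\cite{DRV22} gave exponential separations for exact welfare maximization with gross substitutes and with decreasing marginal values, as well as hardness of approximation. Their results concern deterministic mechanisms on a public blackboard, and they name private channels and dominance in expectation as directions for further study. Qiu~\cite{Qiu26} strengthened the inapproximability results in the blackboard model, and proved a two-bidder lower bound for mechanisms that are dominant-strategy for every realization of the coins. These separations use valuations with exponentially long descriptions, so they do not address additive or single-parameter bidders. Our gaps for these bidders are necessarily polynomial, but we determine the cost per bidder including its leading constant.

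Our upper bounds use familiar ideas: random insertion orders~\cite{CS89}, the bisection auction of Grigorieva, Herings, M\"uller and Vermeulen~\cite{GHMV07}, prices set by losing bidders~\cite{AFP22}, and statistics from a sample that is excluded from the sale~\cite{DNS06}.

\section{Preliminaries}

\paragraph{Auctions.} The bidders are $N=[n]$ with $n\ge2$, and utilities are quasilinear. Values lie in $\{0,\dots,K-1\}$, where $K=2^k$. In the \emph{additive} domain a bidder has a value for each item of $M=[m]$, and a bundle is worth the sum. In the \emph{general} domain she has a value for each nonempty bundle, monotone under inclusion. In both cases we call these values her \emph{entries} and denote their number by $d$, so $d=m$ or $d=2^m-1$. In the \emph{multi-unit} domain there are $1\le m<n$ identical units, and each bidder wants one.

A \emph{VCG outcome} is a welfare-maximizing allocation in which each bidder pays the optimal welfare of the others in her absence, minus their welfare in the allocation. In the multi-unit domain, winners pay the $(m+1)$-th highest value and losers pay nothing.

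\paragraph{Mechanisms.} A deterministic mechanism is a finite binary tree. Each internal node names a bidder and a \emph{question}, which is any finite string. That bidder's one-bit answer selects a child. Each leaf specifies an allocation and payments. A randomized mechanism is a distribution over such trees, with uniformly bounded payments.

The \emph{view} of a bidder is the sequence of her own questions and answers so far, and its length is the number of answers. A \emph{strategy} maps a view and a new question to a bit. Bidders observe nothing else. Public coins, announcements and other bidders' messages can be included in the questions, so this model contains the blackboard model with simultaneous moves.

A mechanism prescribes a \emph{truthful} strategy for each bidder and valuation. It is \emph{efficient} if on every profile the truthful run maximizes welfare with probability one. There are finitely many profiles, so after discarding a null set this holds for all coins. The \emph{communication} is the maximum over profiles of the expected number of answers in the truthful run.

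For a view $h$ of bidder $j$, let $T(h)$ be the set of valuations whose truthful strategy gives the answers recorded in $h$. The following is immediate by induction along the run.

\begin{fact}\label{fact:rectangle}
Fix the coins and the strategies of all bidders but $j$. If a run reaches a node at which $j$ has view $h$, then the same node is reached when $j$ plays truthfully with any $w\in T(h)$.
\end{fact}

\paragraph{Incentive Compatibility.} A mechanism is \emph{dominant-strategy incentive compatible} (DSIC) if each bidder's truthful strategy maximizes her expected utility against all strategies of the others. It is \emph{universally DSIC} if this holds for every realization of the coins, which is the notion called strategy-proofness in~\cite{AFP22}. It is \emph{ex-post incentive compatible} if truthful play is optimal whenever the others play truthfully for some valuations.

\paragraph{Additional Notation.} We write $\log$ for the binary logarithm and $\TV(\mu,\nu)=\sup_E|\mu(E)-\nu(E)|$. Our lower bounds end with the following estimate.

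\begin{fact}\label{fact:tail}
Let $Y$ be a nonnegative integer random variable and $\eta\in[0,1]$. If $\pr[Y\le\ell]\le\eta+2^{\ell-H}$ for all integers $\ell\ge0$, then $\E[Y]\ge(1-\eta)H-2$.
\end{fact}

\begin{proof}
We may assume $H>0$. Sum $\pr[Y>\ell]\ge1-\eta-2^{\ell-H}$ over $0\le\ell<\lceil H\rceil$.
\end{proof}

\section{Auctions with Limited Elicitation}
\label{section:upper}

We begin with the mechanisms. In all of them the auctioneer skips a question if its truthful answer is implied by that bidder's earlier answers. Consequently, every run is the truthful run on some profile.

\subsection{Ex-Post Implementation}

In the additive and general domains only a few bidders matter.

\begin{lemma}\label{lemma:top}
Let $R\subseteq N$. Suppose that for every bidder outside $R$ and every entry, at least $m+1$ members of $R$ have that entry at least as large as hers. Then a VCG outcome for $R$ is a VCG outcome for $N$.
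\end{lemma}

\begin{proof}
It suffices to show, for each $i$, that $R\setminus\{i\}$ achieves the optimal welfare of $N\setminus\{i\}$, and that $R$ achieves that of $N$. In the additive domain, pass each item held outside $R$ to a member other than $i$ who values it at least as much. In the general domain, suppose that a bidder outside $R$ holds $S\ne\emptyset$. At most $m-1$ others hold anything, so some member of $R\setminus\{i\}$ holds nothing and values $S$ at least as much. Pass $S$ to her and repeat.
\end{proof}

\begin{proposition}\label{proposition:expost}
In the additive and general domains, there is an ex-post incentive compatible mechanism that always reaches a VCG outcome and has communication at most $n+(m+1)d^2k(1+\ln n)$.
\end{proposition}

\begin{proof}
Visit the bidders in random order. The first $m+1$ report their valuations. Each later bidder is told the $(m+1)$-th highest report on every entry, and says whether she exceeds one of them. If so, she reports her valuation. Output a VCG outcome for the reporters, which is correct by Lemma~\ref{lemma:top}.

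The $\ell$-th bidder reports only if, on some entry, she is among the top $m+1$ of the first $\ell$ bidders, with ties broken by index. This has probability at most $d(m+1)/\ell$, and a report takes at most $dk$ bits. Summing over $\ell$ gives the bound. Against truthful opponents, any deviation leads to a VCG outcome for some misreport, which is never profitable.
\end{proof}

\subsection{Dominant-Strategy Implementation}

We now consider the multi-unit domain, which includes the single-item auction. Fix a block length $b\in[k]$ and let $r=\lceil k/b\rceil$. Write $v^{(q)}$ for the value $v$ with all but its leading $qb$ bits set to zero. Put $\pi_0=0$, and define the \emph{standing prices}
\begin{equation}\label{eq:standing}
\pi_{q,i}=\max\bigl\{\pi_{q-1},\ (m+1)\text{-th highest of }v_1^{(q)},\dots,v_{i-1}^{(q)}\bigr\},\qquad \pi_q=\pi_{q,n+1},
\end{equation}
where the second term is omitted if $i\le m+1$. Thus $\pi_q$ is the $(m+1)$-th highest of all the $v_i^{(q)}$. Bidder $i$ is \emph{active} in stage $q$ if $v_i^{(q-1)}=\pi_{q-1}$, and \emph{ahead} if $v_i^{(q-1)}>\pi_{q-1}$.

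\begin{algorithm}[!ht]
\DontPrintSemicolon
\textbf{Input}: Ordered set of bidders $N$, number of units $m$, block length $b$\;
\textbf{Output}: VCG outcome\;
\For{$q=1,\dots,r$}{
  \ForEach{active bidder $i$, in order}{
    Ask $i$ privately whether $v_i^{(q)}>\pi_{q,i}$\;
    If so, elicit the $q$-th block of $v_i$\;
    If not, and $q<r$, ask whether $v_i^{(q)}=\pi_{q,i}$\;
  }
}
Sell the units at price $\pi_r$ to $m$ bidders with the highest values\;
\caption{$\textsc{BlockAuction}(N,m,b)$}
\label{algo:block}
\end{algorithm}

\begin{proposition}\label{proposition:block}
For every order of the bidders, Mechanism~\ref{algo:block} is well defined, reaches a VCG outcome, and is DSIC.
\end{proposition}

\begin{proof}
At most $m$ bidders are ahead, and they rank above all active bidders. The other inactive bidders lie below $\pi_{q-1}$. An active bidder who sends no block is at or below the standing price, which never decreases. Hence the answers determine~\eqref{eq:standing}, and they determine who is active or ahead in the next stage.

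At the end, all bidders with value above $\pi_r$ are known. If $\pi_r=\pi_{r-1}$, every active bidder has value at least $\pi_r$. Otherwise, each of the first $m+1$ bidders with value at least $\pi_r$ was ahead or sent her last block. Either way the auctioneer can identify $m$ bidders with the highest values.

Now fix the strategies of the opponents of $i$. Truthful play gives $i$ nonnegative utility. Consider a deviation with positive utility, and let its run be the truthful run on $\tilde v$. Then $i$ wins at a price $\rho<v_i$, where $\rho\le\tilde v_i$ is the $m$-th highest value in $\tilde v_{-i}$. Both $v_i$ and $\tilde v_i$ are at least the $m$-th highest value in any set of opponents, so replacing $\tilde v_i$ by $v_i$ changes no standing price. Each opponent therefore has the same view in the truthful runs on $\tilde v$ and on $(v_i,\tilde v_{-i})$. It follows that the latter run is the one which occurs when $i$ is truthful against the given strategies. In it, $i$ also wins at price $\rho$.
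\end{proof}

\begin{theorem}\label{theorem:units-upper}
With $b=\lceil\sqrt k\rceil$, Mechanism~\ref{algo:block} elicits at most $(m+1)k+3n\lceil\sqrt k\rceil$ bits. With $b=k$ and a random order, its communication is at most $n+(m+1)k(1+\ln n)$.
\end{theorem}

\begin{proof}
The comparisons take at most $2nr$ bits. Suppose that $i$ sends a block in stage $q$. If $v_i^{(q)}=\pi_q$, then $\pi_{q,i}<\pi_q$, so she is among the first $m+1$ bidders with $v^{(q)}\ge\pi_q$. These blocks take at most $(m+1)k$ bits over all stages. Otherwise she is never asked again, so the remaining blocks take at most $nb$ bits. This proves the first bound. For $b=k$, each bidder answers at most one comparison, and the $\ell$-th bidder sends her value with probability at most $(m+1)/\ell$.
\end{proof}

\begin{corollary}\label{corollary:additive-upper}
In the additive domain, there is a universally DSIC mechanism that always reaches a VCG outcome and has communication at most $n((m-1)k+1)+2k(1+\ln n)$.
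\end{corollary}

\begin{proof}
Collect sealed bids for second-price auctions on $m-1$ items, and reveal nothing about them. Then sell the last item by Mechanism~\ref{algo:block} with one unit, $b=k$, and a random order. A bidder's sealed bids affect neither her opponents' views nor the last auction, and her later answers cannot affect their sealed bids. Truthful play therefore maximizes both parts of her utility.
\end{proof}

This mechanism can break all ties by its random order, since the first highest bidder for the last item reveals her value unless all values are zero.

\section{Optimal Communication in Dominant Strategies}
\label{section:lower}

All our lower bounds follow a single bidder $j$ with valuation $v_j$. We call a profile $z$ of the other bidders an \emph{environment}. Let $\cH$ be a prefix-closed set of views of $j$ that contains the empty view, with $v_j\in T(h)$ for every $h\in\cH$. One should think of $\cH$ as the views at which $j$ still has certain options.

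The \emph{exit view} of the truthful run on $(v_j,z)$ is the first view of $j$ outside $\cH$, or $\bot$ if there is none. We denote its distribution by $\mu_z$. For an exit view $g\ne\bot$, let $g^-\in\cH$ be $g$ without its last question and answer. Bidder $j$ knows her exit view just before she gives up her options, and she can act on it.

\begin{lemma}[Switching]\label{lemma:switching}
Assign a valuation $\omega(g)\in T(g^-)$ to every possible exit view $g\ne\bot$. Then $j$ has a strategy with the following property, for all coins and environments $z$. If the truthful run on $(v_j,z)$ has exit view $g\ne\bot$, then playing this strategy against truthful $z$ produces the truthful run on $(\omega(g),z)$.
\end{lemma}

\begin{proof}
She answers as $v_j$ until a question arrives whose truthful answer would produce a view $g\notin\cH$. She answers that question and all later ones as $\omega(g)$. This depends only on what she observes, and the claim follows from Fact~\ref{fact:rectangle}.
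\end{proof}

We will also use the following observation.

\begin{fact}\label{fact:count}
Once the coins and the environment are fixed, $j$'s view is determined by her answers. In particular, fewer than $2^{\ell+1}$ views of length at most $\ell$ can occur.
\end{fact}

\subsection{Multi-Unit Auction with Unit Demand}

The simplest case already shows the plan of the argument.

\begin{theorem}[Identical Units]\label{theorem:units-lower}
In the multi-unit domain, every DSIC mechanism that reaches a VCG outcome with probability one has communication at least $(m+1)(k-4)$.
\end{theorem}

\begin{proof}
Draw $p$ uniformly from $[K-1]$. Give value $p$ to the first $m+1$ bidders and value $0$ to the rest. Fix $j\le m+1$, and let $\cH$ consist of the views $h$ with $p\in T(h)$ and $\min T(h)<p$.

Consider the environments in which each bidder of $[m+1]\setminus\{j\}$ has value $p$ or $K-1$, and the rest have value $0$. In any of them, if $j$ has value $w\le p$, then the price is $w$. By Fact~\ref{fact:rectangle} the run cannot end while $j$'s view is in $\cH$, so $\bot$ has probability zero.

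Let $z,z'$ be two such environments that differ only in that bidder $i$ has value $p$ in $z$ and $K-1$ in $z'$. Fix an exit view $g$. Let $j$ switch to $w=\min T(g^-)<p$ on $g$, and stay with $p$ on all other exit views. If $i$ has value $p$, her expected utility is $(p-w)\mu_z(g)$ when she is truthful, and $(p-w)\mu_{z'}(g)$ when she acts as $K-1$. Dominance gives $\mu_z(g)\ge\mu_{z'}(g)$. This holds for every $g$, so $\mu_z=\mu_{z'}$.

Raising the $m$ bidders one at a time, we find that the exit view has the same distribution as in the environment where they all have value $K-1$. That environment does not depend on $p$. Moreover, an exit view $g$ determines $p=\min T(g)$. If $Y$ is the number of bits that $j$ sends in the original profile, Fact~\ref{fact:count} gives
\[
\pr[Y\le\ell]\le\frac{2^{\ell+1}}{K-1}\le2^{\ell-(k-2)}.
\]
Hence $\E[Y]\ge k-4$ by Fact~\ref{fact:tail}, and we sum over $j$.
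\end{proof}

Together with Theorem~\ref{theorem:units-upper}, this gives $(\gamma+o(1))k$ bits per bidder for $m=\lfloor\gamma n\rfloor$, as $n,k\to\infty$. The ex-post bound of~\cite{AFP22} is stated for distinct values, but it also covers our profiles, since each bidder's index can be appended to her value to break ties.

\subsection{The Influence of a Contested Bidder}

From now on we place no further restriction on payments. Fix $j$, $v_j$ and $\cH$, a second bidder $i$, and the valuations of everyone else. A \emph{box} $B$ is a family of valuations of $i$, indexed by the points $a=(a_u)_u$ of a product of integer intervals, of the form
\[
v^a(S)=\beta(S)+\sum_u a_u x_u(S),\qquad x_u(S)\in\{0,1\}.
\]
For additive valuations, $\beta=0$ and $x_u(S)$ indicates whether $u\in S$. We write $\mu_a$ for the distribution of $j$'s exit view when $i$ has valuation $v^a$.

\begin{definition}\label{definition:contested}
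Let $D\ge1$ be an integer. A box $B$ is \emph{$D$-contested along coordinate $t$} if its $t$-th interval is $\{\alpha-D,\dots,\alpha+D\}$ for some $\alpha$, and for every $h\in\cH$ there are $w^0(h),w^1(h)\in T(h)$ with the following property. For all $a\in B$ and $\theta\in\{0,1\}$, the truthful run in which $i$ has $v^a$ and $j$ has $w^\theta(h)$ gives $i$ a bundle with $x_t=\theta$, with probability one.
\end{definition}

\begin{lemma}[Bounded Influence]\label{lemma:contested}
Suppose that the mechanism is DSIC and $B$ is $D$-contested along $t$. If $a,a'\in B$ differ in one coordinate, by any amount, then $\TV(\mu_a,\mu_{a'})\le2/D$.
\end{lemma}

\begin{proof}
If a run ended with $j$ at a view $h\in\cH$, then $w^0(h)$ and $w^1(h)$ would lead to the same leaf. Thus $\mu_a(\bot)=0$ for all $a\in B$.

Fix a set $E$ of exit views. Let $j$ use Lemma~\ref{lemma:switching} with $\omega(g)=w^1(g^-)$ for $g\in E$ and $\omega(g)=w^0(g^-)$ otherwise, and let the remaining opponents be truthful. When $i$ acts as $v^a$, let $X(a)$ be the expectation of the vector $x$ at her bundle, and let $C(a)$ be the expectation of $\beta$ minus her payment. By construction,
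\[
X_t(a)=\mu_a(E).
\]
For real vectors $\xi$, define
\[
U(\xi)=\max_{a\in B}\bigl(\xi\cdot X(a)+C(a)\bigr).
\]
This function is convex, and raising one coordinate by $1$ increases it by an amount in $[0,1]$. By dominance, the maximum at $\xi=a\in B$ is attained by $a$, so $X(a)$ is a subgradient of $U$ at $a$. In particular, $\mu_a(E)$ is nondecreasing in $a_t$. The same argument applies to the complement of $E$. Hence $\mu_a(E)$ does not depend on $a_t$, which settles the case of coordinate $t$.

Now take $u\ne t$ and fix all coordinates except $t$ and $u$, writing $U$ as a function of these two. Let $\phi(y)$ be the value of $\mu_a(E)$ when $a_u=y$, and let $\psi(y)=U(\alpha,y)$. The subgradient inequalities in both directions give
\begin{equation}\label{eq:affine}
U(\alpha\pm D,y)=\psi(y)\pm D\phi(y).
\end{equation}
For interior $y$, the point $(\alpha,y)$ is the midpoint of $(\alpha+D,y+1)$ and $(\alpha-D,y-1)$. It is also the midpoint of $(\alpha-D,y+1)$ and $(\alpha+D,y-1)$. Convexity and~\eqref{eq:affine} therefore yield
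\[
D\,|\phi(y+1)-\phi(y-1)|\le\psi(y+1)-2\psi(y)+\psi(y-1).
\]
The right-hand sides are nonnegative, and their sum over all interior $y$ telescopes to at most $1$. So $|\phi(y)-\phi(y')|\le1/D$ whenever $y-y'$ is even. For a single step,
\[
D(\phi(y+1)-\phi(y))=\bigl[U(\alpha+D,y+1)-U(\alpha+D,y)\bigr]-\bigl[\psi(y+1)-\psi(y)\bigr]\in[-1,1].
\]
Thus $|\phi(y)-\phi(y')|\le2/D$ for all $y,y'$. Since $E$ was arbitrary, the lemma follows.
\end{proof}

\subsection{Multi-Item Auction with Additive Valuations}

Let $m\ge2$. Choose an integer $\Delta\ge1$ such that $G=\lfloor K/\Delta\rfloor-2\ge1$, and draw $p$ uniformly from $\{\Delta,2\Delta,\dots,G\Delta\}^m$. We will use profiles $v(p)$ in which every bidder's value for every item $u$ lies in $[p_u,p_u+\Delta)$.

Fix a bidder $j$, and consider a view $h$ with $v_j(p)\in T(h)$. Item $u$ is \emph{open} at $h$ if $T(h)$ contains valuations $w,w'$ with $w_u<p_u$ and $w'_u\ge p_u+\Delta$. Otherwise it is \emph{closed}. For distinct items $s,t$, let $\cH_{s,t}$ be the set of such views at which both are open. All items are open at the empty view, and a closed item stays closed, so exit views from $\cH_{s,t}$ are defined. These notions depend on $p$.

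The next lemma reduces the lower bound to erasing all coordinates of $p$ but one.

\begin{lemma}\label{lemma:decoding}
Consider an efficient mechanism, and let $0\le\eta\le1/m^2$. Suppose that for all $s\ne t$ and all $p$, there is an environment $z$, depending only on $(s,t,p_t)$, such that the exit views from $\cH_{s,t}$ satisfy $\TV(\mu_{v_{-j}(p)},\mu_z)\le\eta$. Then the expected number of bits that $j$ sends on $v(p)$ is at least $(1-m^2\eta)H-2$, where
\[
H=(m-1)(\log G-1)-2\log m-1.
\]
\end{lemma}

\begin{proof}
At the end of the truthful run on $v(p)$ every item is closed. Otherwise two valuations of $j$ would lead to the same leaf, although she must win the item with one and lose it with the other.

Let $g$ be her first view at which at most one item is open. At least two items are open at $g^-$. We can therefore choose $s\ne t$, both open at $g^-$, such that all items other than $t$ are closed at $g$. Then $g$ is the exit view from $\cH_{s,t}$.

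Let $F_t(p)$ be the set of views $h$ of length at most $\ell$, with $v_j(p)\in T(h)$, at which all items other than $t$ are closed. We have shown that if $j$ sends at most $\ell$ bits, then for some pair $(s,t)$ her exit view from $\cH_{s,t}$ belongs to $F_t(p)$.

For a given pair, replacing the environment by $z$ changes the probability of this event by at most $\eta$. Now fix the coins and $p_t$, which fixes $z$. By Fact~\ref{fact:count}, fewer than $2^{\ell+1}$ views are relevant. If item $u$ is closed at $h$, then the minimum or the maximum of $w_u$ over $T(h)$ lies in $[p_u,p_u+\Delta)$, which leaves at most two possibilities for $p_u$. So each view belongs to $F_t(p)$ for at most $2^{m-1}$ of the $G^{m-1}$ remaining choices of $p$. Summing over pairs, the probability that $j$ sends at most $\ell$ bits is at most
\[
m^2\left(\eta+2^{\ell+1}(2/G)^{m-1}\right)=m^2\eta+2^{\ell-H}.
\]
Fact~\ref{fact:tail} completes the proof.
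\end{proof}

We can now prove our main result.

\begin{theorem}[Additive Valuations]\label{theorem:additive}
For all $n,m\ge2$ and $k\ge1$, there is a distribution over additive profiles on which every efficient DSIC mechanism elicits at least
\[
(m-1)\bigl(k-\cO(\log(nmk))\bigr)
\]
expected bits from each bidder. The implied constant is absolute.
\end{theorem}

\begin{proof}
Set $D=2nm^4k$ and $\Delta=3D(2n+1)$. If $K<6\Delta$ the bound is vacuous, so assume $K\ge6\Delta$, which gives $G\ge K/(2\Delta)$. In the profile $v(p)$, bidder $i$ has value $p_u+3Di$ for item $u$.

Fix $j$, $p$ and $s\ne t$, and take $\cH=\cH_{s,t}$. Say that $i\ne j$ \emph{leads} on $u\in\{s,t\}$ if her value for $u$ lies in $[p_u+3D,p_u+6Dn]$ and exceeds that of every bidder outside $\{i,j\}$ by at least $3D$. In that case, consider the box in which this value varies by at most $D$ and her other values are arbitrary. It is $D$-contested along $u$: by efficiency, she wins $u$ if $j$'s value is below $p_u$, and she loses it if $j$'s value is at least $p_u+\Delta$. By Lemma~\ref{lemma:contested}, changing her value for any one other item moves the distribution of the exit view by at most $2/D$.

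We process the bidders $i\ne j$ in decreasing order of index, as follows.
\begin{enumerate}
\item The bidders already processed have value $0$ for $s$, so $i$ leads on $s$. Raise her value for $t$ to $p_t+3D(2n+1-i)$.
\item She now leads on $t$. Indeed, $2n+1-i$ exceeds $n$, and it exceeds $2n+1-i'$ for every $i'>i$. Set her other $m-1$ values to $0$, one at a time.
\end{enumerate}
After fewer than $nm$ changes we reach an environment that depends only on $t$ and $p_t$. Lemma~\ref{lemma:decoding} thus applies with $\eta=2nm/D=1/(m^3k)$. Since $H\le mk$, bidder $j$ sends in expectation at least
\[
H-3\ge(m-1)(k-\log\Delta-2)-2\log m-4
\]
bits, and $\log\Delta=\cO(\log(nmk))$.
\end{proof}

\paragraph{Remark.} Every appeal to efficiency in this proof, including the one in Lemma~\ref{lemma:decoding}, has a margin of at least $2D$. Taking $D=\max\{2nm^4k,\lceil\epsilon K\rceil\}$, we obtain $(m-1)(\min\{k,\log(1/\epsilon)\}-\cO(\log(nmk)))$ bits per bidder for DSIC mechanisms whose welfare is always within $\epsilon K$ of the optimum. Also, all our lower bounds use dominance only against strategy profiles in which a \emph{single} opponent departs from truthful play.

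\subsubsection{Extension to Constant Precision}

The preceding proof needs many more value levels than bidders. When $k$ is constant, ties are unavoidable. We say that a mechanism \emph{breaks ties by priority} if for each realization of the coins there is an order of the bidders, independent of the profile, such that each item goes to the first bidder among those who value it most.

\begin{theorem}[Constant Precision]\label{theorem:constant}
For all $n,m\ge2$ and $k\ge1$, there is a distribution over additive profiles on which every efficient, universally DSIC mechanism that breaks ties by priority elicits at least $(m-1)(k-5)-2\log m-3$ expected bits from each bidder.
\end{theorem}

\begin{proof}
We may assume $k>5$. Take $\Delta=8$, so that $G\ge2^{k-4}$, and give every bidder the valuation $p$. This distribution does not depend on the coins, so it suffices to treat a deterministic mechanism. Then each $\mu_z$ is a point mass. Since $2/3<1$, Lemma~\ref{lemma:contested} shows that the exit view is constant on a $3$-contested box.

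Fix $j$, $p$ and $s\ne t$, take $\cH=\cH_{s,t}$, and list the other bidders in priority order. With $e_t$ the $t$-th unit vector, each of them will hold one of the valuations
\[
P=p,\qquad Q=p+e_t,\qquad R=(p_t+1)e_t.
\]
Two kinds of moves preserve the exit view, whichever of these valuations the later bidders hold.
\begin{enumerate}
\item[(a)] If all predecessors of $i$ hold $R$, she may move between $P$ and $Q$. Indeed, with any value for $s$ in $[p_s,p_s+6]$ she beats all bidders outside $\{i,j\}$, by value or by priority. She wins $s$ if $j$'s value is below $p_s$, and loses it if $j$'s value is at least $p_s+8$. So this interval, with her other values arbitrary, defines a box that is $3$-contested along $s$.
\item[(b)] If all predecessors of $i$ hold $P$, she may move between $Q$ and $R$. The same argument applies to item $t$ and the interval $[p_t+1,p_t+7]$.
\end{enumerate}
We claim that the first $r$ bidders can be moved from $P$ to $R$, whichever of $P,Q,R$ the later bidders hold. Assume this for $r-1$, and note that moves are reversible. Move the first $r-1$ bidders to $R$, and then the $r$-th to $Q$ by (a). Return the first $r-1$ to $P$, and move the $r$-th to $R$ by (b). Finally, move the first $r-1$ to $R$ again. This is the classical solution of the Tower of Hanoi with three pegs in a row~\cite{HKMP13}.

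The environment in which everybody holds $R$ depends only on $t$ and $p_t$. The theorem follows from Lemma~\ref{lemma:decoding} with $\eta=0$.
\end{proof}

For fixed $m,k$ and $n\to\infty$, Corollary~\ref{corollary:additive-upper} matches this bound up to $\cO(m)$ bits per bidder.

\subsection{Combinatorial Auction with General Valuations}

Finally, we show that almost every entry of a general valuation has to be elicited. Two complementary bundles will play the roles of the items $s$ and $t$. Let $m\ge4$, and partition $M$ into sets $A_1,A_2$ of sizes $\lfloor m/2\rfloor$ and $\lceil m/2\rceil$. Let $\cS$ consist of the proper subsets of $M$ that meet both parts, and put
\[
\kappa=|\cS|=2^m-2^{\lfloor m/2\rfloor}-2^{\lceil m/2\rceil}.
\]

Let $L=\lfloor K/(11m)\rfloor$. We use valuations $v(S)=10L|S|+f(S)$ with $f(\emptyset)=0$ and $-6L\le f<4L$. They are strictly increasing and take values in $\{0,\dots,K-1\}$. An efficient allocation thus assigns all items, and subject to this it maximizes the \emph{score} $\sum_i f_i(S_i)$. There are two kinds of valuations, each with integer parameters in $[0,L)$.
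\begin{itemize}
\item Bidders $1,\dots,n-1$ are \emph{regular}, with parameters $a_1,a_2$ and $(a_S)_{S\in\cS}$:
\[
f(A_1)=a_1,\qquad f(A_2)=a_2,\qquad f(M)=a_1+a_2,\qquad f(S)=a_S-3L\quad(S\in\cS).
\]
\item Bidder $n$ has parameters $c_0$ and $(c_S)_{S\in\cS}$, and $f(M\setminus S)=2L+c_0+c_S$ for $S\in\cS$.
\end{itemize}
On all other nonempty bundles $f=-6L$. Both families have the form required of a box.

A \emph{split} gives each of $A_1,A_2$ to a regular bidder, possibly the same one. Its score is the sum of the two corresponding parameters. A \emph{trade} gives some $S\in\cS$ to a regular bidder and $M\setminus S$ to bidder $n$. Its score is $a_S+c_S+c_0-L$.

\begin{lemma}\label{lemma:gadget}
Every efficient allocation is a split or a trade.
\end{lemma}

\begin{proof}
Splits have nonnegative score. The regular bidders together contribute less than $2L$ in positive terms, and bidder $n$ contributes less than $4L$. So an allocation that uses a bundle with $f=-6L$ has negative score. Consider an allocation of all items with no such bundle.

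If no regular bidder holds a member of $\cS$, then bidder $n$ holds $\emptyset$, $A_1$, $A_2$ or $M$. Only $\emptyset$ is allowed, which gives a split. Otherwise no regular bidder holds $A_1$, $A_2$ or $M$. If exactly one holds a member of $\cS$, we have a trade. If at least two do, the score is less than $-2L-2L+4L=0$.
\end{proof}

\begin{theorem}[General Valuations]\label{theorem:general}
For all $n\ge2$, $m\ge4$ and $k\ge1$, there is a distribution over profiles in the general domain on which every efficient DSIC mechanism elicits at least
\[
(\kappa-1)\bigl(k-\cO(m+\log(nk))\bigr)
\]
expected bits from each of the first $n-1$ bidders. The implied constant is absolute.
\end{theorem}

\begin{proof}
Set $D=6n\kappa^3k$, $\Delta=12Dn$ and $G=\lfloor L/\Delta\rfloor-2$. The bound is vacuous unless $L\ge6\Delta$, in which case $G\ge L/(2\Delta)$. Draw $p$ uniformly from $\{\Delta,\dots,G\Delta\}^{\cS}$. Regular bidder $i$ has
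\[
a_1=3Di,\qquad a_2=3D(n-i),\qquad a_S=p_S,
\]
and bidder $n$ has $c_0=0$ and $c_S=L-p_S$. All trades have score $0$, and the best split has score in $[3Dn,\Delta)$.

Fix a regular bidder $j$. Let $T'(h)$ be the set of regular valuations in $T(h)$ that have her parameters $a_1,a_2$; this set does not depend on $p$. For a view $h$ with $v_j\in T(h)$, call $S\in\cS$ \emph{open} if some member of $T'(h)$ has $a_S\ge p_S+\Delta$, and \emph{closed} otherwise. Let $\cH_S$ be the set of such views at which $S$ is open. It is prefix-closed and contains the empty view.

\medskip\noindent\emph{Erasing the environment.} Fix $S^*\in\cS$ and take $\cH=\cH_{S^*}$. Throughout our changes, and in all the boxes we use, the opponents of $j$ will satisfy
\begin{equation}\label{eq:ranges}
a_1,a_2<6Dn,\qquad a_S\le p_S,\qquad c_0\le2D,\qquad c_S\le L-p_S,\qquad c_{S^*}=L-p_{S^*}.
\end{equation}
Under these conditions, if $j$ has valuation $v_j$, then every trade scores at most $2D$, while giving $M$ to $j$ scores $3Dn$. So the outcome is a best split. If instead her valuation witnesses that $S^*$ is open, then some trade scores at least $\Delta$, which exceeds every split. So the outcome is a trade.

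This gives two kinds of $D$-contested boxes. Say that a regular bidder $i\ne j$ \emph{leads} on $t\in\{1,2\}$ if her $a_t$ exceeds that of every other regular bidder, including $j$, by at least $3D$. When $a_t$ varies by at most $D$, she has $x_t=1$ in every best split and $x_t=0$ in every trade. Similarly, for $c_0\in[0,2D]$, bidder $n$ has $x_0=0$ in a split and $x_0=1$ in a trade. In both cases the remaining parameters may range freely subject to~\eqref{eq:ranges}. Each single change below therefore costs at most $2/D$ in total variation.
\begin{enumerate}
\item Process $i=n-1,\dots,j+1$ in turn. Bidder $i$ leads on $1$. Raise her $a_2$ to $3D(2n-i)$, so that she leads on $2$. Then set her $a_1$ and all her $a_S$ to $0$.
\item The regular bidders now have distinct multiples of $3D$ as their $a_2$, and $j$ has the smallest. Process all of them except $j$ in decreasing order of $a_2$. The $r$-th one leads on $2$. Raise her $a_1$ to $3D(n+r)$, so that she leads on $1$. Then set her $a_2$ and all her $a_S$ to $0$.
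\item Set $c_S=0$ for each $S\ne S^*$.
\end{enumerate}
No $a_1$ or $a_2$ is raised above $3D(2n-2)$, so the boxes satisfy~\eqref{eq:ranges}. There are at most $2(n-2)(\kappa+2)+\kappa\le3n\kappa$ changes, for a total cost of at most $\eta=6n\kappa/D=1/(\kappa^2k)$. The final environment depends only on $S^*$ and $p_{S^*}$.

\medskip\noindent\emph{Counting views.} In the original profile, all members of $\cS$ are closed at the end of the run. Otherwise the same leaf would have to be both a split and a trade. If $S^*$ is one of the last to close, then all members are closed at the exit view from $\cH_{S^*}$. Such a view $g$ determines $p$, because the maximum of $a_S$ over $T'(g)$ lies in $[p_S,p_S+\Delta)$ for each $S$.

For each $S^*$, pass to the final environment and fix the coins and $p_{S^*}$. By Fact~\ref{fact:count} and a union bound over $S^*$, the probability that $j$ sends at most $\ell$ bits in the original profile is at most
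\[
\kappa\left(\eta+2^{\ell+1}G^{-(\kappa-1)}\right)=\frac1{\kappa k}+2^{\ell-H},\qquad H=(\kappa-1)\log G-\log\kappa-1.
\]
Since $H\le\kappa k$, Fact~\ref{fact:tail} gives at least $H-3$ expected bits. Finally, $\log G\ge k-\cO(m+\log(nk))$.
\end{proof}

\section{Concluding Remarks}

We determined the leading term of the elicitation cost of dominant strategies in the auctions of~\cite{AFP22}, for many bidders and sufficiently precise values. Under an unconditional guarantee of efficiency, adaptive pricing saves one item's worth of bits with additive valuations, and a vanishing fraction of the bits with general valuations over many items.

Several questions remain open. We do not know the cost for unit-demand bidders with distinct items, or whether a tie-breaking rule that depends on the profile can evade Theorem~\ref{theorem:constant} when $k$ is constant. It would also be interesting to find the trade-off between communication and failure probability that connects Theorem~\ref{theorem:additive} with Proposition~\ref{proposition:error}.

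\begin{thebibliography}{99}

\bibitem{AFP22} I.~Anagnostides, D.~Fotakis, and P.~Patsilinakos. Sampling and optimal preference elicitation in simple mechanisms. arXiv:2208.11787, 2022. Preliminary version in SAGT 2020.

\bibitem{BNS07} L.~Blumrosen, N.~Nisan, and I.~Segal. Auctions with severely bounded communication. \emph{Journal of Artificial Intelligence Research}, 28, 2007.

\bibitem{CS89} K.~L. Clarkson and P.~W. Shor. Applications of random sampling in computational geometry, II. \emph{Discrete \& Computational Geometry}, 4, 1989.

\bibitem{DNS06} S.~Dobzinski, N.~Nisan, and M.~Schapira. Truthful randomized mechanisms for combinatorial auctions. In \emph{STOC}, 2006.

\bibitem{DRV22} S.~Dobzinski, S.~Ron, and J.~Vondr\'ak. On the hardness of dominant strategy mechanism design. In \emph{STOC}, 2022. arXiv:2206.00334.

\bibitem{FS09} R.~Fadel and I.~Segal. The communication cost of selfishness. \emph{Journal of Economic Theory}, 144, 2009.

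\bibitem{GHMV07} E.~Grigorieva, P.~J.-J. Herings, R.~M\"uller, and D.~Vermeulen. The private value single item bisection auction. \emph{Economic Theory}, 30, 2007.

\bibitem{HKMP13} A.~M. Hinz, S.~Klav\v{z}ar, U.~Milutinovi\'c, and C.~Petr. \emph{The Tower of Hanoi: Myths and Maths}. Birkh\"auser, 2013.

\bibitem{NS06} N.~Nisan and I.~Segal. The communication requirements of efficient allocations and supporting prices. \emph{Journal of Economic Theory}, 129, 2006.

\bibitem{Qiu26} F.~V. Qiu. The hardness of dominant strategy mechanism design, revisited. arXiv:2610.06773, 2026.

\bibitem{Roc87} J.-C. Rochet. A necessary and sufficient condition for rationalizability in a quasi-linear context. \emph{Journal of Mathematical Economics}, 16, 1987.

\bibitem{RSTWZ21} A.~Rubinstein, R.~R. Saxena, C.~Thomas, S.~M. Weinberg, and J.~Zhao. Exponential communication separations between notions of selfishness. In \emph{STOC}, 2021. arXiv:2012.14898.

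\bibitem{Vic61} W.~Vickrey. Counterspeculation, auctions, and competitive sealed tenders. \emph{Journal of Finance}, 16, 1961.

\end{thebibliography}

\appendix

\section{Dominant Strategies with a Small Probability of Error}
\label{appendix:error}

A bidder who is excluded from the sale is never contested, so she can safely be used to set prices. This is the sampling idea of~\cite{DNS06}. It shows that our lower bounds for several items do not extend to mechanisms that may fail with constant probability.

\begin{proposition}\label{proposition:error}
In the additive and general domains, there is a universally DSIC mechanism that has communication $n+\cO(md^2k\sqrt n)$ and reaches a VCG outcome with probability $1-\cO(md/\sqrt n)$.
\end{proposition}

\begin{proof}
We may assume $n>m+1$, since otherwise sealed bids suffice. Choose a random set $Z$ of $r=\lceil\sqrt n\rceil$ bidders. They report their valuations, receive nothing, and pay nothing. Rank the bidders on each entry by value, breaking ties by index. Ask each bidder outside $Z$ whether she outranks all of $Z$ on some entry, and elicit her valuation if so. Stop if on every entry at least $m+1$ of these reports outrank $Z$. Otherwise elicit all remaining valuations. By Lemma~\ref{lemma:top}, in either case we can output a VCG outcome for $N\setminus Z$.

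The questions put to a bidder outside $Z$ depend only on the reports of $Z$ and on her own answers. The other bidders affect only the point at which these questions stop. Given the reports of $Z$, each strategy thus amounts to a fixed reported valuation, and dominance follows from that of sealed-bid VCG. Members of $Z$ are indifferent among all strategies.

With probability at least $1-d(m+1)r/n$, the set $Z$ avoids the top $m+1$ bidders on every entry. The mechanism then stops early, and its outcome is a VCG outcome for $N$. On each entry, the expected number of bidders who outrank $Z$ is $(n-r)/(r+1)$. The communication is therefore at most $n+dk\,(r+dn/r+d(m+1)r)$, as required.
\end{proof}

\end{document}
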